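# A SQUARE ROOT ORACLE LOWER BOUND FOR RANDOMIZED UNCONSTRAINED METHODS IN QUADRATIC SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A strictly convex quadratic function with condition number at most $\kappa$ is to be minimized over the positive semidefinite matrices of order $n$. We consider methods that learn about the Hessian only by solving problems without inequalities. At each step such a method adds any convex quadratic to the objective, imposes any linear equations, and receives the exact minimizer and the gradient there. Randomization and all other computation are free. It is shown that for large $\rho=\min\{\sqrt n,\sqrt\kappa\}$, at least $c\rho/(\ln\rho)^{11}$ steps are needed to approximate the solution with relative error $1/2$. In this model, therefore, the better of the interior point method and the accelerated gradient method is optimal up to factors polylogarithmic in $n\kappa$.

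*AMS subject classifications.* Primary 90C60; Secondary 90C22, 90C51.

---

We are concerned with the problem

$$\underset{X}{\text{minimize}}\quad f(X)=\tfrac12\langle X,HX\rangle+\langle b,X\rangle\qquad\text{subject to}\quad X\succeq0\tag{1}$$

where $X$ ranges over the space $S^n$ of real symmetric $n\times n$ matrices, $\langle X,Y\rangle=\operatorname{tr}XY$, and $H$ is a self-adjoint positive definite operator on $S^n$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. Let $\mathcal P(n,\kappa)$ be the class of problems (1) in which $|b|=1$ and the spectrum of $H$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. The solution $\bar X$ is characterized by

$$S=HX+b,\quad X\succeq0,\quad S\succeq0,\quad\langle X,S\rangle=0.\tag{2}$$

If the constraint in (1) were a system of linear equations, one linear system would give the solution. A long line of methods exploits this by replacing inequalities with a sequence of problems that have none. In 1943 Courant [5] introduced the exterior penalty. In 1969 Hestenes and Powell [9,16] introduced the method of multipliers, which Rockafellar [18] extended to inequalities. In 1975 Mangasarian [12] gave a family of equations equivalent to the complementarity conditions, and obtained fast local convergence with a finite penalty parameter. The matrix form of his simplest equation replaces the last three conditions of (2) by

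$$X+S=\big((X-S)^2\big)^{1/2}.$$

His starting point was that inequalities bring a combinatorial difficulty which equalities do not. We ask how much of that difficulty a reformulation can remove. How many equality constrained problems does one inequality constrained problem cost?

Two upper bounds are known for (1). Apart from logarithms, $\sqrt n$ such problems suffice by the interior point theory of Nesterov and Nemirovskii [15], and $\sqrt\kappa$ suffice by the accelerated gradient method [14].

The known lower bounds are of two kinds. Todd and Ye in 1996 [21], Deza, Nematollahi and Terlaky in 2008 [8], and Allamigeon, Gaubert and Vandame in 2022 [1] treated particular classes of interior point methods. Their results do not restrict methods outside those classes. The bounds that descend from Nemirovsky and Yudin [13] allow arbitrary methods, including randomized ones [4,7,19], but they count products with the Hessian. The hard quadratics in those works are unconstrained, so one linear system solves them. We shall give a lower bound for all methods of the following form.

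**1 ALGORITHM**

Given $n$, $\kappa$ and $b$, but not $H$, do the following for $i=1,\dots,k$.

Step 1: Choose a convex quadratic function $h_i$ on a nonempty affine subspace of $S^n$, and set $h_i=+\infty$ off that subspace.

Step 2: Receive $X^i=\arg\min_X\ \tfrac12\langle X,HX\rangle+h_i(X)$, together with $HX^i$.

Then output $\hat X\in S^n$. All choices are arbitrary measurable functions of $b$, the earlier answers and a random seed.

**2 THEOREM**

There are absolute constants $c,\rho_0>0$ with the following property. Let $\rho=\min\{\sqrt n,\sqrt\kappa\}\ge\rho_0$. Then there is a probability distribution on $\mathcal P(n,\kappa)$ under which every Algorithm 1 with

$$k\le c\,\rho/(\ln\rho)^{11}$$

satisfies, with probability at least $0.99$,

$$|\hat X-\bar X|>\tfrac12|\bar X|,\qquad\text{and}\qquad f(\hat X)-f(\bar X)>\tfrac1{100}\ \text{ if }\hat X\succeq0.\tag{3}$$

**REMARKS**

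(a) One step of Algorithm 1 can be a product with $H$, a Newton step on a convex barrier, or a generalized Newton step on a convex penalty function or augmented Lagrangian. It can also be the linear step of a splitting method, or a minimization over the span of a face of the cone. The Hessian of $h_i$ may be dense and arbitrarily ill-conditioned, and no path has to be followed.

(b) The bound is sharp apart from logarithms. The accelerated projected gradient method reaches $|\hat X-\bar X|\le\epsilon$ in $O(\sqrt\kappa\ln(\kappa/\epsilon))$ steps [14]. Since $|\bar X|\le\sqrt\kappa$, path following with the barrier $-\ln\det X-\ln(4\kappa-|X|^2)$ does so in $O(\sqrt n\ln(n\kappa/\epsilon))$ steps [15, Chapter 3]. Both methods are deterministic.

(c) The theorem counts steps in a black box model and is not a bound on running time. It does not cover indefinite or nonsymmetric linearizations, linear objectives, or the nonnegative orthant.

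The rest of the paper constructs a random operator $H_0$, and a small perturbation $H$ of it, with these key properties:

$$\left.\begin{array}{ll}
\text{(a)}&\bar X\text{ is spread along a chain of nearly }\sqrt n\text{ hidden links.}\\
\text{(b)}&\text{Applying a function of }H_0\text{ uncovers only one more link.}\\
\text{(c)}&\text{Eigenspaces of }H_0\text{ stay away from subspaces that a method can name.}\\
\text{(d)}&\text{Step 2 for }H_0\text{ can be approximated by }O((\ln n)^7)\text{ such applications.}\\
\text{(e)}&\text{Exact answers for }H\text{ can be simulated from approximate answers for }H_0.
\end{array}\right\}\tag{4}$$

Chains in lower bounds go back to [13], and hiding a chain at random is familiar from [23]. Our likelihood ratio and invariance arguments are in the spirit of [20,4]. Property (4d) rests on Douglas-Rachford splitting [11]. It was suggested by the dependence of that method on angles between subspaces [3], and by the behavior of related iterations for rotationally invariant matrices [17].

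Until the last step of the proof we take $\kappa=n$ and $n$ large. The letters $c,C$ denote positive absolute constants that may change from line to line, and $P_V$ is the orthogonal projection on a subspace $V$. We use the following standard facts [6,22].

(F1) If $x$ is uniform on the unit sphere of $R^d$, then $\mathbb E\exp\langle w,x\rangle\le\exp(|w|^2/2d)$. This sphere has a $\frac12$-net of at most $5^d$ points and a $\frac14$-net of at most $9^d$ points.

(F2) A nonnegative 1-Lipschitz function of two uniformly distributed orthonormal vectors in $R^d$ differs from its root mean square by more than $s+C/\sqrt d$ with probability at most $2\exp(-cds^2)$.

(F3) For a standard Gaussian vector $g$, $\Pr(|g^TAg-\operatorname{tr}A|>s)\le2\exp(-c\min\{s^2/|A|^2,\ s/\|A\|\})$.

(F4) For $d\ge r$, the singular values of a $d\times r$ standard Gaussian matrix lie within $\sqrt r+s$ of $\sqrt d$, except with probability $2\exp(-s^2/2)$.

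**3 CONSTRUCTION**

Let $T=2^q$ be the largest power of two not exceeding $\sqrt n/(\ln n)^4$, and let $J=2q+1=O(\ln n)$. Let $\mathcal E\subset S^n$ be the space of traceless matrices, and let $N=\dim\mathcal E$. By a *pair* we mean two orthonormal vectors of $\mathcal E$, regarded as the columns of an $N\times2$ matrix. Orthonormal vectors $u,v\in R^n$ determine the pair

$$\psi^\circ=\left(\frac{uu^T-vv^T}{\sqrt2},\ \frac{uu^T+vv^T-(2/n)I}{\sqrt{2-4/n}}\right).$$

A *key* is a random pair $\psi$ obtained as follows. Choose $(u,v)$ uniformly. Then choose $\psi$ with density proportional to $\exp(n^{10}\langle\psi,\psi^\circ\rangle)$ relative to the uniform law on pairs. We have $\langle\psi,\psi^\circ\rangle=2-\frac12|\psi-\psi^\circ|^2$, and a ball of radius $n^{-5}$ has uniform measure at least $n^{-CN}$. Hence

$$\Pr(|\psi-\psi^\circ|>n^{-3})\le\exp(-n).\tag{5}$$

Take independent keys $\psi_1,\dots,\psi_T$. Let $z_1,a_1,\dots,z_T,a_T$ be the result of applying Gram-Schmidt to their columns in order. Let $\mathcal K_t$ be the span of the first $t$ keys, and let $\mathcal K=\mathcal K_T$. Define

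$$H_0I=I,\quad H_0z_1=z_1,\quad H_0a_T=a_T,\quad H_0(a_t\pm z_{t+1})=T^{\mp1}(a_t\pm z_{t+1})\quad(t<T).\tag{6}$$

Split $\mathcal E\ominus\mathcal K$ uniformly at random into $J$ orthogonal subspaces whose fixed dimensions differ by at most one. Let $H_0$ have the eigenvalues $2^j$, $-q\le j\le q$, on these subspaces. Write $\mathcal E_j$ for the whole eigenspace of $2^j$ in $\mathcal E$, and $P_j$ for the projection on it.

Finally let $\Xi$ be an independent Gaussian self-adjoint operator on $S^n$. In an orthonormal basis its entries on and above the diagonal are independent and centered, with variance $2$ on the diagonal and $1$ above it. Set

$$b=-z_1,\qquad H=H_0+\delta(\Xi+6n\,\mathrm{Id}),\qquad\delta=n^{-10}.$$

Except with probability $\exp(-n)$ we have $\|\Xi\|\le3n$ [6]. In that case $H\succeq H_0$ and the problem belongs to $\mathcal P(n,n)$.

We begin with property (4a). Put $\gamma=(T-1)/(T+1)$ and

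$$X^\circ=\tfrac12\sum_{t=1}^T\gamma^{t-1}(a_t+z_t),\qquad\text{so that}\quad|X^\circ|^2=(1-\exp(-4)+o(1))\,T/8.\tag{7}$$

**4 LEMMA**

With probability $1-o(1)$, every $(z_t,a_t)$ is within $C\sqrt T(\ln n)/n$ of both $\psi_t$ and $\psi_t^\circ$, and $|\bar X-X^\circ|=o(\sqrt T)$.

*Proof*

By (F1), with probability $1-o(1)$ all squared inner products between the vectors $u_t,v_t$ of different keys are at most $C(\ln n)/n$. By (5), the Gram matrix of the keys then has off-diagonal entries $O((\ln n)/n)$, and it is within $o(1)$ of the identity in operator norm. The projection of $\psi_t$ on $\mathcal K_{t-1}$ therefore has norm $O(\sqrt T(\ln n)/n)$. This gives the first assertion.

Let $S^\circ=\frac12\sum\gamma^{t-1}(a_t-z_t)$. From (6) we get $H_0(a_t+\gamma z_{t+1})=a_t-\gamma z_{t+1}$, and hence $H_0X^\circ+b=S^\circ$. Consider the positive semidefinite matrices

$$\tilde X=2^{-1/2}\sum\gamma^{t-1}u_tu_t^T,\qquad\tilde S=2^{-1/2}\sum\gamma^{t-1}v_tv_t^T .$$

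They satisfy $\langle\tilde X,\tilde S\rangle=O(T^2(\ln n)/n)=o(1)$. With $\beta=\sum\gamma^{t-1}/(\sqrt2\,n)$ we can write

$$\tilde X=X^\circ+\beta I+D_1,\qquad\tilde S=S^\circ+\beta I+D_2,\qquad|D_1|,|D_2|=O(T^{3/2}(\ln n)/n).$$

Since $H_0I=I$,

$$r:=H\tilde X+b-\tilde S=HD_1-D_2+(H-H_0)(X^\circ+\beta I).$$

The spectrum of $H$ lies in $[1/T,2T]$, so $|H^{-1/2}r|=O(T^2(\ln n)/n)=o(1)$. For $D=\tilde X-\bar X$, the conditions (2) give

$$\langle D,HD\rangle\le\langle\tilde X,\tilde S\rangle+\langle D,r\rangle .$$

Thus $|H^{1/2}D|=o(1)$ and $|D|=o(\sqrt T)$. Also $|\tilde X-X^\circ|=o(1)$. $\square$

The main work is property (4b). It depends on the fact that a mild quadratic tilt of $(u,v)$ moves $uu^T$ only to second order in directions orthogonal to the tilt. The comparison with a normalized Gaussian vector in the following proof is the one used for simulation in [10].

**5 LEMMA**

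Let orthonormal $u,v\in R^n$ have density proportional to $\exp(u^TR_1u+v^TR_2v)$, where $R_1,R_2\in S^n$ and $\|R_1\|\le n/10$. Let $B\in\mathcal E$ satisfy $|B|=1$ and $\langle B,R_1\rangle=0$. Then

$$\Pr(|u^TBu|>s)\le C\exp(-cns)\qquad\text{whenever}\quad C\big(n^{-1}+n^{-3}|R_1|\,\|R_1\|\big)\le s\le1.$$

*Proof*

Condition on $v$. Let $R$ and $B'$ be the compressions of $R_1$ and $B$ to $v^\perp$, and let $d=n-1$. Choose $\zeta$ so that $\Sigma=(\zeta I-2R)^{-1}$ is positive definite with trace one. Then $|\zeta-d|\le2\|R\|$ and $\|\Sigma\|\le2/n$.

Let $g$ be centered Gaussian with covariance $\Sigma$. In terms of $y=u^T\Sigma^{-1}u$, the densities of $u$ and of $g/|g|$ on the sphere are proportional to $\exp(-y/2)$ and $y^{-d/2}$. Their ratio is $w(y)/\mathbb Ew$, where

$$w(y)=(y/d)^{d/2}\exp(-(y-d)/2)\le1$$

and the expectation refers to $g/|g|$. By Chebyshev's inequality, $g^T\Sigma^{-1}g/|g|^2$ is within $C\sqrt d$ of $d$ with probability at least $\frac12$. So $\mathbb Ew\ge c$, and the ratio is at most $C$. It therefore suffices to prove the bound for $g/|g|$.

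We have

$$\Sigma=\zeta^{-1}I+2\zeta^{-2}R+4\zeta^{-2}R^2\Sigma,\qquad|\operatorname{tr}B'|\le1,\qquad|\langle B',R\rangle|\le3\|R_1\|.$$

Hence $|\operatorname{tr}B'\Sigma|\le s/4$ in the stated range of $s$. By (F3), $|g^TB'g|\le s/2$ and $|g|^2\ge\frac12$, except with probability $C\exp(-cns)$. $\square$

We next describe what can be learned about one key when everything else is given away. Let

$$m=TJ,\qquad\tau=C_1m(\ln n)/n,\qquad\theta=60\sqrt J\,\tau,$$

where $C_1$ is a large absolute constant. The choice of $T$ gives

$$J\sqrt n\,\theta=o(1),\qquad m\ln n=o(n/J),\qquad\sqrt T(\ln n)/n=o(\tau).\tag{8}$$

**6 GAME**

A key $\psi$ is hidden. In at most $m$ moves a randomized player builds orthonormal vectors $e_1,e_2,\dots$ in $\mathcal E$, and knows the values $p_l=\psi^Te_l\in R^2$. There are two kinds of move.

Probe: The player chooses $e_l$ and is told $p_l$.

Draw: The player chooses $p_l$. He receives $e_l$, uniformly distributed among the unit vectors that are orthogonal to $e_1,\dots,e_{l-1}$ and satisfy $\psi^Te_l=p_l$.

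The sum of $|p_l|^2$ over the draws must not exceed $\theta^2$. Once during play the player may name an orthogonal projection $P$ on $\mathcal E$ of rank at least $N/J$. He wins, and play ends, if either of the following occurs:

(i) the sum of $|p_l|^2$ over the probes exceeds $\tau^2$;

(ii) $|P\psi w|^2<|w|^2/(16J)$ for some $w\in R^2$.

**7 LEMMA**

If $C_1$ is large enough, every player wins with probability at most $n^{-10}$.

*Proof*

Fix the player's seed and an integer $i\le m$. We consider only histories of $i$ moves in which (i) has not occurred. Let $p$ be the $i\times2$ matrix with rows $p_l$, and let $p'$ and $p''$ be its probe and draw parts. Thus $|p'|\le\tau$ and $|p''|\le\theta$. Put

$$Y=\sum_{\text{draws}}e_lp_l^T.$$

*The likelihood ratio.* Let $Q$ be the law of the history when $\psi$ is a uniformly distributed pair. Invariance under the orthogonal maps that fix the earlier vectors shows, by induction, that under $Q$ each draw is uniform on the unit sphere orthogonal to those vectors. It also shows that, given the history,

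$$\psi=\sum_le_lp_l^T+\chi(I_2-p^Tp)^{1/2},\tag{9}$$

where $\chi$ is a uniform pair orthogonal to all the $e_l$. It follows that, given $(u,v)$, the true law of the history has density $\varphi_{u,v}(p)/\varphi(p)$ relative to $Q$. Here $\varphi_{u,v}$ and $\varphi$ are the densities of $p$ for fixed $e_1,\dots,e_i$, under the true and the uniform law of $\psi$.

The density $\varphi$ is proportional to $\det(I_2-p^Tp)^{(N-i-3)/2}$, and its maximum $\varphi(0)$ is at least $4^{-m}$. Since $N\theta^4=o(1)$,

$$\varphi(p)\ge c\,4^{-m}\exp(-N|p|^2/2).$$

By (9), $\ln\varphi_{u,v}$ is $Cn^{10}$-Lipschitz for $|p|\le\frac12$. Integration over a cube of side $n^{-11}$ then gives $\varphi_{u,v}(p)\le n^{Cm}$.

If $|\psi-\psi^\circ|\le n^{-3}$, then $\langle Y,\psi^\circ\rangle\ge|p''|^2-\theta n^{-3}$. So after the event in (5) is discarded, the density of the history relative to $Q$ is at most $n^{Cm}\Lambda$, where

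$$\Lambda=\exp\big(N\langle Y,\psi^\circ\rangle-\tfrac N2|p''|^2+\tfrac N2|p'|^2\big).$$

*Moments of $\Lambda$.* Fix $(u,v)$ and integrate under $Q$ one move at a time. By (F1), a draw contributes a factor at most $\exp(m|p_l|^2)\le2$. The value of a probe has conditional density at most $N(1-|p_l|^2)^{(N-m-4)/2}$. A probe, integrated over $|p_l|\le\tau$, therefore contributes at most $N$. For $\Lambda^2$ we use (F1) for the draws and $|p'|\le\tau$ for the probes. The results are

$$\mathbb E_Q\Lambda\le n^{Cm},\qquad\mathbb E_Q\Lambda^2\le\exp(4N\theta^2)=\exp(o(n)).\tag{10}$$

*Flat histories.* Call a history *flat* if $\|A\|\le C|A|/\sqrt n$ for every $A$ in the span of the draws. For fixed unit vectors $\beta\in R^m$ and $w\in R^n$, (F1) shows that under $Q$ the sum $\sum_{\text{draws}}\beta_l\,w^Te_lw$ is sub-Gaussian with variance parameter $1/(N-m)$. We take nets in $\beta$ and $w$. For a suitable $C$ it follows that the histories which are not flat have $Q$-probability at most $\exp(-n)$.

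Write $N\langle Y,\psi^\circ\rangle=u^TR_1u+v^TR_2v$. The matrices $R_1,R_2$ lie in the span of the draws. For a flat history, each of them satisfies

$$|R|\le2N\theta,\qquad\|R\|\le Cn^{3/2}\theta=o(n/J).\tag{11}$$

Let $\pi_Y$ be the law of $(u,v)$ with density proportional to $\exp(N\langle Y,\psi^\circ\rangle)$. Let $\mathcal B$ be any set of values of $(u,v)$ that is determined by the history. For each history, the integral of $\Lambda$ over $\mathcal B$ equals $\pi_Y(\mathcal B)$ times its integral over all $(u,v)$. We apply the first bound in (10) to the flat histories. To the others we apply the second bound and the Cauchy-Schwarz inequality. This gives

$$\Pr\big((u,v)\in\mathcal B\big)\le\exp(-n)+n^{Cm}\Big(\sup_{\text{flat}}\pi_Y(\mathcal B)+\exp(-n/4)\Big),\tag{12}$$

where $C$ does not depend on $C_1$.

*A win of type (i).* Suppose that this win occurs at move $i+1$. Let $U$ be the span of the probes, including that move. The space $U$ is determined by the history, and it is orthogonal to $R_1$ and $R_2$. We have $|P_U\psi^\circ|>\tau/2$. So some $B$ in a $\frac12$-net of the unit sphere of $U$ satisfies $|u^TBu|>\tau/8$ or $|v^TBv|>\tau/8$. Take this event as $\mathcal B$. By (8) and (11),

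$$n^{-3}|R|\,\|R\|\le C\sqrt n\,\theta^2=o(\tau).$$

Lemma 5, applied to $u$ and to $v$, gives $\pi_Y(\mathcal B)\le C5^m\exp(-cn\tau)=C5^mn^{-cC_1m}$.

*A win of type (ii).* Suppose that $P$ is named after move $i$. The orthogonal group of $R^n$ acts irreducibly on $\mathcal E$. Hence, for uniform $(u,v)$ and a unit vector $w\in R^2$,

$$\mathbb E|P\psi^\circ w|^2=(\operatorname{rank}P)/N\ge1/J.$$

Let $\mathcal B$ be the event that $|P\psi^\circ w|<0.4J^{-1/2}$ for some unit $w$. By (F2) and a net on the circle, $\mathcal B$ has uniform probability at most $\exp(-cn/J)$. By (11), the density of $\pi_Y$ is at most $\exp(o(n/J))$. So $\pi_Y(\mathcal B)\le\exp(-cn/J)$ as well.

Insert these two estimates in (12), choose $C_1$ large, and sum over $i$. $\square$

The game will be used to control the following auxiliary algorithm. It is given one key in each round, and it can apply all the spectral projections of $H_0$ at once.

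**8 ALGORITHM**

Given $\psi_1$, set $\mathcal W_0=\{0\}$ and do the following in rounds $i=1,\dots,K$.

Step 1: Choose a unit vector $x_i\in\mathcal E$ orthogonal to $\mathcal K_i+\mathcal W_{i-1}$.

Step 2: Receive $\psi_{i+1}$ and all the vectors $P_jx_i$. Set $\mathcal W_i=\mathcal W_{i-1}+\operatorname{span}_j\{P_jx_i\}$.

One round suffices to apply any function of $H_0$ to any chosen matrix. Indeed that matrix lies in $\operatorname{span}\{I,x_i\}+\mathcal K_i+\mathcal W_{i-1}$ for a suitable $x_i$, and the action on each summand is known after the round.

At the start of round $i$ the algorithm knows $H_0$ on the invariant subspace

$$\mathcal U_i=\operatorname{span}\{I,z_1,a_1,\dots,a_{i-1},z_i\}+\mathcal W_{i-1}.$$

Let $\mathcal V_i=\mathcal U_i^\perp$. A *test* in round $i$ consists of a subspace $F\subset\mathcal V_i$ and an index set $\mathcal J\subset\{-q,\dots,q\}$, both chosen at the start of the round. We require that $\mathcal J$ omit at least one of $q$ and $-q$, and that

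$$\frac{\dim F}{N}+\frac{\#\mathcal J}{J}\le1-\frac1J.\tag{13}$$

We can now establish properties (4b) and (4c).

**9 THEOREM**

Let Algorithm 8 run for $K\le T/10$ rounds, with at most two tests in each round. Then with probability $1-o(1)$,

$$\|P_{\mathcal W_K}P_{\mathcal K}\|=o(1),\tag{14}$$

and every test $(F,\mathcal J)$, made in any round $i$, satisfies

$$\operatorname{dist}(y,F)\ge cJ^{-3/2}|y|\qquad\text{for all }y\in\mathcal V_i\cap\textstyle\sum_{j\in\mathcal J}\mathcal E_j.\tag{15}$$

The bounds are uniform over all such algorithms.

*Proof*

Put $\mathcal R_i=\mathcal E\ominus(\mathcal K+\mathcal W_{i-1})$. Conjugating $H_0$ by an orthogonal map of $\mathcal R_i$ changes neither the keys nor the answers before round $i$. Hence, given all the keys and those answers, the eigenspaces form a uniformly random splitting of $\mathcal R_i$. Each part has dimension $(1+o(1))N/J$.

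*Reduction to the game.* Fix $t$. A player of Game 6 with hidden key $\psi_t$ can simulate the algorithm until $\psi_t$ is due to be revealed. He samples the other keys himself, and probes an orthonormal basis of their span $\mathcal O$. He then knows the Gram matrix of all the keys. At the start of round $i$ his vectors span $\mathcal O+\mathcal W_{i-1}$. He probes the normalized component of $x_i$ orthogonal to this space, if that component is nonzero.

He now knows the law of the inner products of the $P_jx_i$ with one another, with his vectors and with $\psi_t$. This is so because the projections of the component of $x_i$ in $\mathcal K+\mathcal W_{i-1}$ are known linear combinations of his vectors and the columns of $\psi_t$, while the component in $\mathcal R_i$ meets a uniformly random splitting. He samples these inner products.

Given the sample, apply Gram-Schmidt to the $P_jx_i$ after his own vectors. The result is an orthonormal frame with prescribed inner products with $\psi_t$. Its law is invariant under the orthogonal maps that fix $\psi_t$ and his vectors, and these maps act transitively on such frames. Successive draws therefore produce exactly this law. He makes the draws, unless they would exceed the bound $\theta^2$, in which case he quits.

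For each test in a round $i<t$ we use one more player. Let $P$ be the projection on $\mathcal E\ominus(F+\mathcal K_i+\mathcal W_{i-1})$. We may assume that $\mathcal J$ is nonempty, and then $\operatorname{rank}P\ge N/J$ by (13). This player simulates the rounds before $i$ and names $P$. He then makes probes until his vectors span the columns of all the $P\psi_s$, $s\ne t$.

There are $O(T^2)$ players, and each makes at most $4T+JK\le m$ moves. By Lemmas 7 and 4 we may assume that no player wins, and that $|(z_t,a_t)-\psi_t|=o(\tau)$ for all $t$. By (F2) we may also assume that

$$|P_jP_{\mathcal R_i}x_i|^2\ge|P_{\mathcal R_i}x_i|^2/(2J)\qquad\text{for all }i,j.\tag{16}$$

*Proof of (14).* We show by induction on $i$ that no player quits in the first $i$ rounds, and that

$$|P_{\mathcal W_i}z_t|,\ |P_{\mathcal W_i}a_t|\le17\sqrt J\,\tau\qquad\text{for all }t.\tag{17}$$

This implies $\|P_{\mathcal W_i}P_{\mathcal K}\|\le C\sqrt{TJ}\,\tau=o(1)$.

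Assume the claim for the earlier rounds, and fix $t$. The opening probes show that $\tilde\psi=\psi_t-P_{\mathcal O}\psi_t$ is within $\tau$ of $\psi_t$. Let $l\le i$ and $l<t$. The vector $x_l$ is the sum of a multiple of the probe of round $l$, with coefficient at most one, and its projection on $\mathcal O+\mathcal W_{l-1}$. This projection is orthogonal to $\mathcal W_{l-1}$, so it has the form $w-P_{\mathcal W_{l-1}}w$ with $w\in\mathcal O$ and $|w|\le2$. Its inner product with $\tilde\psi$ has norm at most

$$|P_{\mathcal W_{l-1}}\tilde\psi|\,|P_{\mathcal W_{l-1}}w|\le CJ\sqrt T\,\tau^2=o(\tau/\sqrt T).$$

For $l\ge t$ we have $\psi_t^Tx_l=0$. We combine these estimates with the bound on the probes, and apply Bessel's inequality to $\psi_t-\tilde\psi$. This gives

$$\Big(\sum_{l\le i}|\psi_t^Tx_l|^2\Big)^{1/2}\le3\tau.$$

The corresponding quantity is at most $4\tau$ for $z_t$ and for $a_t$. It is at most $6\tau$ for each unit eigenvector $\phi\in\mathcal K$ listed in (6).

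In particular $|P_{\mathcal K}x_l|=o(1)$ for $l\le i$. Since $x_l$ is orthogonal to $\mathcal W_{l-1}$, we get $|P_{\mathcal R_l}x_l|=1-o(1)$, and (16) gives $|P_jx_l|^2\ge1/(4J)$. The vectors $P_jx_l$ are mutually orthogonal. So if $\phi\in\mathcal E_j$,

$$|P_{\mathcal W_i}\phi|^2=\sum_{l\le i}\frac{\langle\phi,x_l\rangle^2}{|P_jx_l|^2}\le144J\tau^2,$$

and (17) follows. Finally

$$|P_{\mathcal O+\mathcal W_i}\psi_t|\le2\big(|P_{\mathcal O}\psi_t|+|P_{\mathcal W_i}\psi_t|\big)\le\theta,$$

so no player quits in round $i$.

*Proof of (15).* Consider the matrix with blocks $\psi_t^TP\psi_s$, where $s,t>i$. Its diagonal blocks are at least $I_2/(16J)$. The last probes show that the remaining blocks in each block row have total norm at most $C\theta$. Since $\sqrt T\theta=o(1/J)$, the matrix is at least $1/(32J)$ times the identity. As $P$ vanishes on $\mathcal K_i$, we conclude that

$$|Py_1|\ge cJ^{-1/2}|y_1|\qquad\text{for }y_1\in\mathcal K\ominus\mathcal K_i.\tag{18}$$

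A vector $y$ as in (15) has the form $P_{\mathcal V_i}y_0+r$, where $y_0\in\operatorname{span}\{a_i,z_{i+1},\dots,a_T\}$, $r\in\mathcal R_i$, and both lie in $\sum_{j\in\mathcal J}\mathcal E_j$. Because $\mathcal J$ omits $q$ or $-q$, the coefficients of $a_i$ and $z_{i+1}$ in $y_0$ have equal absolute values. So at least half of $|y_0|^2$ lies in $\mathcal K\ominus\mathcal K_i$, and (18) gives

$$\operatorname{dist}(y,F)\ge|Py|\ge cJ^{-1/2}|y_0|-|r|.\tag{19}$$

The vector $r$ belongs to a uniformly random subspace of $\mathcal R_i$. By (13), the dimension of this subspace is smaller than the codimension of $P_{\mathcal R_i}F$ in $\mathcal R_i$ by at least $N/(2J)$. Represent the subspace as the range of a Gaussian matrix. Apply (F4), with $s=\sqrt N/(8J)$, to this matrix and to its projection on $\mathcal R_i\ominus P_{\mathcal R_i}F$. Except with probability $\exp(-n)$ we obtain, for all such $y$,

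$$\operatorname{dist}(y,F)\ge\operatorname{dist}(r,P_{\mathcal R_i}F)\ge c|r|/J.$$

Together with (19) this proves (15). $\square$

We turn to property (4d). Here we use the fact that the eigenvalues of $H_0$ are spread evenly over $J$ scales. Whatever quadratic is added, there is a finite penalty parameter $\alpha$ for which splitting converges quickly.

**10 LEMMA**

Let $h$ be chosen as in Step 1 of Algorithm 1, at the start of a round $i$ of Algorithm 8. Let $X$ minimize $\frac12\langle X,H_0X\rangle+h(X)$. With at most two tests and $O((\ln n)^7)$ rounds, Algorithm 8 can compute a matrix $X'$ such that $|X'-X|\le n^{-30}|X|$ whenever these tests satisfy (15).

*Proof*

Write $\mathcal U=\mathcal U_i$ and $\mathcal V=\mathcal V_i$. The function

$$\tilde h(y)=\min_{w\in\mathcal U}\ \tfrac12\langle w,H_0w\rangle+h(w+y),\qquad y\in\mathcal V,$$

is known, and it is a convex quadratic on an affine subspace. Let $D$ be its Hessian, with the eigenvalue $+\infty$ on the directions normal to that subspace. We denote spectral subspaces by symbols such as $\{D<\alpha\}$.

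Let $\alpha$ be the largest of the numbers $2^{-q},\dots,2^q$ for which

$$\frac{\dim\{D<\alpha\}}N+\frac{\#\{j:2^j<\alpha\}}J\le1.$$

The smallest of these numbers qualifies. We make the two tests

$$\big(\{D<\alpha/2\},\ \{j:2^j<\alpha/2\}\big),\qquad\big(\{D>2\alpha\},\ \{j:2^j>2\alpha\}\big).$$

A test with an empty index set is omitted, since (15) is then trivial. Otherwise the first test satisfies (13) because $\alpha$ qualifies, and the second does so because $2\alpha$ does not.

Let $H_\alpha$ equal $H_0$ on $\mathcal U$ and $\alpha\,\mathrm{Id}$ on $\mathcal V$. For $\xi\in\mathcal V$ the algorithm can compute

$$X(\xi)=\arg\min_Z\ \tfrac12\langle Z,H_\alpha Z\rangle+h(Z)-\alpha\langle\xi,Z\rangle$$

without using any round. This map is $T^2$-Lipschitz. On $\mathcal V$ define the self-adjoint operators

$$L=(\alpha-D)(\alpha+D)^{-1},\qquad G=(\alpha-H_0)(\alpha+H_0)^{-1},$$

with $L=-1$ where $D=+\infty$. Both have norm at most one, and $L$ is the linear part of the affine map $\xi\mapsto2P_{\mathcal V}X(\xi)-\xi$. Starting from $\xi=0$, we iterate

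$$\xi\leftarrow\tfrac12\xi+\tfrac12G\big(2P_{\mathcal V}X(\xi)-\xi\big),\tag{20}$$

at the cost of one round per iteration. The vector $\bar\xi=(1-H_0/\alpha)P_{\mathcal V}X$ is a fixed point. It satisfies $X(\bar\xi)=X$ and $|\bar\xi|\le T^2|X|$.

To find the rate, let $|\xi|=1$ and put $\eta=|\xi-GL\xi|$. Then $1-|GL\xi|^2\le2\eta$. For $-1\le\lambda\le\frac13$ we have $(1+\lambda)^2/4\le(1-\lambda^2)/2$. Applied to the spectrum of $L$, this shows that $\frac12(\xi+L\xi)$ is within $\sqrt\eta$ of $\{D<\alpha/2\}$. Applied to the spectrum of $G$, it shows that $\frac12(GL\xi+L\xi)$ is within $\sqrt\eta$ of $\mathcal V\cap\{H_0<\alpha/2\}$. These two vectors are at distance $\eta/2$. Hence (15) gives

$$|\xi+L\xi|\le CJ^{3/2}\sqrt\eta.$$

The second test gives the same bound for $|\xi-L\xi|$. Therefore $\eta\ge cJ^{-3}$, and

$$\big|\tfrac12(\xi+GL\xi)\big|^2\le1-\eta^2/4\le1-cJ^{-6}.$$

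So $O(J^6\ln n)$ iterations of (20) suffice, and we take $X'=X(\xi)$. $\square$

Algorithm 1 receives exact answers, and these might contain information that accurate approximations do not. The perturbation $\Xi$ rules this out. The next lemma is property (4e).

**11 LEMMA**

For every Algorithm 1 with $k\le n$ there is a simulation with the following properties. It knows $b$. It uses $H_0$ only through $2k$ exact products and $2k$ approximate minimizations of the kind in Lemma 10, with arbitrary relative errors of at most $n^{-30}$. For each fixed $H_0$ and $b$, the law of its output is within $O(n^{-5})$, in total variation, of the law of the output of Algorithm 1 on $H$.

*Proof*

Let $U$ be the span of the minimizers returned so far, and let $P_\perp$ be the projection on $U^\perp$. The answers give $H$ on $U$. With one product by $H_0$ per step they also give $\Xi$ on $U$. Write

$$H=H_1+\delta\Xi',\qquad\Xi'=P_\perp\Xi P_\perp,\qquad H_1=H_0+\Delta.$$

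The operator $\Delta$ is known. Unless $\|\Xi\|>3n$, it is positive semidefinite and the spectrum of $H_1$ lies in $[1/n,n]$. We discard that event.

Suppose that, given the answers so far, $\Xi'$ has on $U^\perp$ the Gaussian law described in Construction 3. We show that, up to $O(\delta n^4)$ in total variation, the next answer can be simulated and this supposition holds again afterwards. Adding the errors over the $k$ steps then proves the lemma.

Let $h$ be the next function chosen. For $g\in U^\perp$ put

$$X(g)=\arg\min_Z\ \tfrac12\langle Z,H_1Z\rangle+h(Z)+\delta\langle g,Z\rangle=X(0)-\delta Rg,$$

where $R$ is linear and $\|R\|\le n$. Let $x(g)=P_\perp X(g)$ and $A(g)=(X(g),\,H_1X(g)+\delta g)$. The true answer is $A(g)$ at the solution of

$$g=\Xi'x(g).\tag{21}$$

The map $A$ is an affine bijection from $U^\perp$ onto the known affine space

$$\mathcal N=\{(X,Y):\ -Y\in\partial h(X),\ \ \langle Y,w\rangle=\langle X,Hw\rangle\text{ for all }w\in U\}.$$

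The singular values of its linear part lie in $[\delta/(2n),\,3\delta n^2]$.

Choose $w_0\in U$ to minimize the distance from $(w_0,Hw_0)$ to $\mathcal N$, and call that distance $r$. Both $w_0$ and $r$ are known. We have

$$r\le2n|x(0)|,\qquad|x(0)|\le|X(0)-w_0|\le3n^2r.\tag{22}$$

The first bound follows by trying $P_UX(0)$ in place of $w_0$. The second holds because the point $A(g)$ nearest to $(w_0,Hw_0)$ has $\delta|g|\le2nr$. If $r=0$, the answer is $(w_0,Hw_0)$ and nothing is learned. Assume then that $r>0$.

For $x\ne0$ let $\nu_x$ be the density of $\Xi'x$. It is centered Gaussian with covariance $|x|^2\mathrm{Id}+xx^T$. We apply the weighted Kac-Rice formula [2, Theorems 6.2 and 6.4] to the Gaussian field $g\mapsto g-\Xi'x(g)$ on the set where $x(g)\ne0$. The derivative of this field is almost surely nonsingular. The formula states that the joint law of the solution $g$ of (21) and of $\Xi'$ is

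$$\nu_{x(g)}(g)\,\big|\det(\mathrm{Id}+\delta\Xi'P_\perp RP_\perp)\big|\ dg\ \Pr\big(d\Xi'\mid\Xi'x(g)=g\big).\tag{23}$$

The last factor is ordinary Gaussian conditioning for fixed $g$.

If $\|\Xi'\|\le3n$, then $|g|\le6n|x(0)|$ and $|x(g)-x(0)|\le6\delta n^2|x(0)|$. The dimension is at most $n^2$. Hence both the determinant and the ratio $\nu_{x(g)}(g)/\nu_{x(0)}(g)$ are $1+O(\delta n^4)$. Up to this error in total variation, (23) says that $g$ has density $\nu_{x(0)}$ and that $\Xi'$ is then conditioned only on $\Xi'x(g)=g$. This restores the supposition.

It remains to sample $A(g)$ when $g$ has density $\nu_{x(0)}$. The matrix $X(g)-w_0$ minimizes $\frac12\langle Z,H_0Z\rangle$ plus the known convex function

$$\tfrac12\langle Z,\Delta Z\rangle+h(w_0+Z)+\langle Hw_0+\delta g,Z\rangle .$$

By (22), one approximate minimization gives $x(0)$ with error at most $3\delta^3n^2r$. Multiplying the result by a private copy of $\Xi'$ gives an approximate sample of $g$. A second minimization and one product give $A(g)$ with error $O(\delta^3n^3r)$, except with probability $\exp(-n)$.

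We project this approximation on $\mathcal N$ and add independent Gaussian noise within $\mathcal N$, of standard deviation $\delta^2r$ in each coordinate. With this noise present, the computational error changes the law by $O(\delta n^3)$. By (22), $A(g)$ is Gaussian on $\mathcal N$ with standard deviation at least $\delta r/(4n^2)$ in every direction. So the noise itself changes the law by $O(\delta n^4)$. $\square$

All the properties (4) are now available.

*Proof of Theorem 2*

First let $\kappa=n$, and use Construction 3. Let an Algorithm 1 be given with $k\le c\sqrt n/(\ln n)^{11}$. Replace it by the simulation of Lemma 11, and carry out the products and minimizations by Algorithm 8 and Lemma 10. One more round places the output in

$$\mathcal M=\operatorname{span}\{I\}+\mathcal K_K+\mathcal W_K.$$

The number of rounds is $K=O((k+1)(\ln n)^7)$, which is at most $T/10$ if $c$ is small. By Theorem 9, with probability $1-o(1)$ all the minimizations are accurate and (14) holds.

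Let $X^+$ be the part of the sum (7) with $t>K$. Then $X^\circ-X^+\in\mathcal M$. The matrix $X^+$ lies in $\mathcal K$ and is orthogonal to $I$ and to $\mathcal K_K$, so (14) gives $|P_{\mathcal M}X^+|=o(|X^+|)$. Moreover

$$\frac{|X^+|^2}{|X^\circ|^2}=\frac{\gamma^{2K}-\gamma^{2T}}{1-\gamma^{2T}}\ge\frac{\exp(-0.4)-\exp(-4)}{1-\exp(-4)}-o(1)>0.66.$$

The simulated output is therefore at distance at least $0.8|X^\circ|$ from $X^\circ$. By Lemma 11 the same is true of the actual output, with probability $1-o(1)$. Lemma 4 now gives the first inequality of (3).

If $\hat X\succeq0$, then (2) and $H\succeq T^{-1}\mathrm{Id}$ give

$$f(\hat X)-f(\bar X)\ge|\hat X-\bar X|^2/(2T).$$

By (7) and Lemma 4, $|\bar X|^2\ge0.12\,T$, and the second inequality of (3) follows. Conditioning on $\|\Xi\|\le3n$ changes probabilities by $o(1)$ and yields a distribution on $\mathcal P(n,n)$.

For general $n$ and $\kappa$, use the construction of order $n_1=\lfloor\rho^2\rfloor$. Embed $S^{n_1}$ in $S^n$ as a principal block, and let $H$ be the identity on its orthogonal complement. By (2) the solution is unchanged. Each step of Algorithm 1 reduces to one step of order $n_1$, by minimizing first over the complement. Projecting the output on $S^{n_1}$ does not increase its error. The first inequality of (3) thus carries over, and it implies the second as before. $\square$

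The semidefinite cone enters through the keys. A key has about $2n$ degrees of freedom, while the squared component of $uu^T$ along the identity is only $1/n$. The first fact hides the key, and the second allows a chain of nearly $\sqrt n$ links. An extreme ray of the orthant in $R^n$ has the second property but not the first, since there are only $n$ such rays. This suggests the following problem.

**12 PROPOSAL**

Determine, up to logarithms, the number of steps that a randomized Algorithm 1 needs when the cone in (1) is the nonnegative orthant of $R^n$.
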